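# What Hellinger distances determine for observations without the iid structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing studied posterior rates for general observations by comparing a metric with the logarithm of the Hellinger affinity of the joint laws. In the normal model the comparison is an equality. We ask what this equality says about a model when nothing else is known. On a linear parameter space it characterizes the Gaussian shift experiment. Hence, under arbitrary dependence, local asymptotic normality is equivalent to convergence of pairwise Hellinger distances to their normal values, and a Bernstein–von Mises theorem follows from conditions on these distances alone. On a Sobolev ellipsoid of smoothness $\gamma$ the equality no longer determines the experiment. It still determines the optimal posterior rate $n^{-\gamma/(2\gamma+1)}$, which we prove with a spectral counterpart of the Hausdorff $\alpha$-entropy. If the equality holds only up to a factor $1+\eta$, then for every $\eta>0$ the sharp worst-case rate is $1\wedge n^{-(2\gamma-1)/(4\gamma)}$.

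## 1. Introduction

This article examines how much of the behavior of likelihoods and posteriors can be read from pairwise Hellinger distances. Let $X^{(n)}$ have law $P_\theta^{(n)}$, $\theta\in\Theta$, with jointly measurable densities $p_\theta^{(n)}$ relative to a $\sigma$-finite measure $\mu^{(n)}$. No product, Markov or martingale structure is assumed. Write $R_\theta^{(n)}=p_\theta^{(n)}/p_{\theta_0}^{(n)}$, where $\theta_0$ is the true value. A prior $\Pi_n$ gives the posterior
$$\Pi_n(B\mid X^{(n)})=\frac{\int_BR_\theta^{(n)}\,\Pi_n(d\theta)}{\int_\Theta R_\theta^{(n)}\,\Pi_n(d\theta)},$$
which we set equal to the prior when the denominator vanishes. The Hellinger distance $H$ between two joint laws is equivalent information to their affinity
$$\rho_n(\theta,\theta')=\int\sqrt{p_\theta^{(n)}p_{\theta'}^{(n)}}\,d\mu^{(n)}=1-\tfrac12H(p_\theta^{(n)},p_{\theta'}^{(n)})^2 .$$

The general rate theorems of Ghosal and van der Vaart [6] require exponentially powerful tests, as in the theory of Le Cam [14] and Birgé [2]. Such tests are constructed separately for each type of dependence. Fractional posteriors avoid them [1], at the price of changing the likelihood. Xing [18] replaced the tests by an integration condition involving the Hausdorff $\alpha$-entropy of [19], and singled out the metrics satisfying
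$$d_n(\theta,\theta')^2\le-\frac2n\log\rho_n(\theta,\theta').\tag{1}$$
For independent $N(\theta_i,1/n)$ observations, (1) is an equality with $d_n(\theta,\theta')=\|\theta-\theta'\|/2$. This suggests a converse question. *If (1) is an equality for a norm, must the model be normal? If it need not be, must the posterior still attain the normal rate?*

We prove that on a linear space the model must be normal. It follows that local asymptotic normality (LAN) is a property of pairwise Hellinger distances. For independent observations this link goes back to Le Cam [12, 13] and rests on the central limit theorem. The criteria of Swensen [16] and of Hallin, van den Akker and Werker [7] for dependent observations use conditional densities and martingale limit theory. For arbitrary experiments the classical criterion involves the Hellinger transforms $\int\prod_jp_{\theta_j}^{\alpha_j}d\mu$ of all finite subfamilies and all weights [14]. We show that two densities with weights $(\frac12,\frac12)$ suffice. To our knowledge this is new.

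For location families the characterization follows from Cramér's decomposition theorem [4]. The closest result we know is that of Zheng and Zhou [20] on exchangeable sequences. They use Hardy's uncertainty principle [8] to show that if a mixture of symmetrized laws is normal, then almost all components equal that normal law. In our terms this corresponds to a randomly chosen location family. Our proof also rests on Hardy's argument, but needs no group acting on the sample space.

On bounded parameter sets there are other models with the normal distances. For these we prove an integration inequality valid in every experiment, with the Hausdorff $\alpha$-entropy replaced by a spectral quantity. It gives the normal posterior rate on Sobolev ellipsoids, with no assumption on tests or on Kullback–Leibler neighborhoods. Finally we find the exact loss in rate when (1) is only nearly an equality.

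Section 2 states the general theorems. Section 3 specializes them to local experiments and to priors computed from the distances. Section 4 treats the Bernstein–von Mises theorem and Sobolev ellipsoids. The proofs for Sections 2 and 3 are in the Appendix.

We write $Pf=\int f\,dP$, and $a\lesssim b$ when $a\le Cb$ for a constant $C$ not depending on $n$. The index $n$ is dropped when it is fixed.

## 2. General theorems

We begin with a single experiment. Let $V$ be a real vector space with a seminorm $\|\cdot\|$, and let $D\subset V$ be a subspace over the rationals. The main case is $D=V$.

**Assumption 1.** The probability measures $P_h$, $h\in D$, have affinities
$$\rho(g,h)=e^{-\|g-h\|^2/8}.\tag{2}$$

Mutual absolute continuity is not assumed, and the seminorm is not assumed to come from an inner product.

**Theorem 1.** *Under Assumption 1 the measures $P_h$ are mutually absolutely continuous, the seminorm obeys the parallelogram law on $D$, and*
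$$\log\frac{dP_h}{dP_0}=Z(h)-\frac12\|h\|^2,$$
*where under $P_0$ the process $Z$ is centered Gaussian with covariance $\frac14(\|g+h\|^2-\|g-h\|^2)$. Thus the experiment is a Gaussian shift.*

The corresponding statement for the Kullback–Leibler divergence $K$ is false. Consider the location family whose density is proportional to $\exp(-x^2/2-a\cos x)$. It has
$$K(P_0,P_t)=t^2/2+a(\cos t-1)P_0\cos X .$$
The mean $P_0\cos X$ is positive at $a=0$ and tends to $-1$ as $a\to\infty$, so it vanishes for some $a>0$. For that $a$, all the divergences equal those of the family $N(t,1)$.

The linearity of the parameter set is also needed.

**Proposition 1.** *Let $\Theta\subset\mathbb R^k$ be convex with nonempty interior, and use the Euclidean norm. Then (2) on $\Theta$ forces the experiment to be a restriction of a Gaussian shift if and only if $\Theta=\mathbb R^k$.*

For general parameter sets we therefore need another tool. Given a prior $\Pi_n$ and a measurable $B\subset\Theta$, let $T_B$ be the integral operator on $L^2(B,\Pi_n)$ with kernel $\rho_n$. It is positive and has trace $\Pi_n(B)$. If $\lambda_j$ are its nonzero eigenvalues, define the *spectral $\alpha$-constant*
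$$S_n(B,\alpha)=\sum_j\lambda_j^\alpha,\qquad0<\alpha<1 .$$
Since $T_B$ is a compression of $T_\Theta$, we have $S_n(B,\alpha)\le S_n(\Theta,\alpha)$.

To see the relation with [18, 19], suppose that $B$ splits into blocks $B_j$, that the law is constant on each block, and that different blocks give singular laws. Then $S_n(B,\alpha)=\sum_j\Pi_n(B_j)^\alpha$, the sum that defines the Hausdorff $\alpha$-entropy.

From now on put
$$\beta=\frac{2-\alpha}{3-2\alpha}\in\Big(\frac23,1\Big).$$

**Proposition 2.** *For every experiment, prior, $\theta_0$ and $B$,*
$$P_{\theta_0}^{(n)}\Big(\int_BR_\theta^{(n)}\,\Pi_n(d\theta)\Big)^\beta\le\Big(\int_B\rho_n(\theta,\theta_0)\,\Pi_n(d\theta)\Big)^{2-2\beta}S_n(B,\alpha)^{2\beta-1},$$
*whenever $S_n(B,\alpha)$ is finite.*

The denominator of the posterior can also be controlled by affinities. For $u>0$ put
$$\Lambda_n(\theta_0,u)=1-u\big\langle\rho_n(\cdot,\theta_0),(I+uT_\Theta)^{-1}\rho_n(\cdot,\theta_0)\big\rangle_{L^2(\Pi_n)} .$$
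This quantity takes the place of the usual prior concentration condition.

**Theorem 2.** *If (1) holds, then for all $u,\varepsilon>0$ and $0<\alpha<1$,*
$$P_{\theta_0}^{(n)}\Pi_n\big(d_n(\theta,\theta_0)>\varepsilon\mid X^{(n)}\big)\le2\Lambda_n(\theta_0,u)+u^\beta e^{-(1-\beta)n\varepsilon^2}S_n(\Theta,\alpha)^{2\beta-1}.$$

The right side depends only on the prior and the pairwise Hellinger distances.

## 3. Some special cases

We now apply Theorem 1 to limits of local experiments, and Theorem 2 to a prior for which $\Lambda_n$ is uniformly small.

### 3.1. Local experiments

Let $V$ be a real inner product space of any dimension. For each $h\in V$, let $P_{n,h}$ be a law on the $n$-th sample space, defined for all large $n$. Write $p_{n,h}$ for its density, $R_{n,h}=p_{n,h}/p_{n,0}$, and $\rho_n(g,h)$ for the affinities.

**Theorem 3.** *The following are equivalent.*

(i) *$\rho_n(g,h)\to e^{-\|g-h\|^2/8}$ for all $g,h\in V$.*

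(ii) *Under $P_{n,0}$, the finite-dimensional distributions of $\log R_{n,h}+\frac12\|h\|^2$ converge to those of the centered Gaussian process with covariance $\langle g,h\rangle$.*

*If $V=\mathbb R^k$ and $\|h\|^2=h^TJh$, they are also equivalent to the expansion*
$$\log R_{n,h}=h^T\Delta_n-\tfrac12h^TJh+o_{P_{n,0}}(1)\quad\text{for every }h,\tag{3}$$
*where $\Delta_n$ converges in law to $N(0,J)$.*

Contiguity and the existence of the central sequence $\Delta_n$ are part of the conclusion. Square roots of likelihood ratios are bounded in $L^2$, hence uniformly integrable. We therefore obtain that joint asymptotic normality follows from the pairwise one.

**Corollary 1.** *Suppose that for all $g,h\in V$ the law of $\log(p_{n,h}/p_{n,g})$ under $P_{n,g}$ tends to $N(-\frac12\|g-h\|^2,\|g-h\|^2)$. Then (ii) holds.*

### 3.2. Priors computed from the distances

The next result uses a prior that nearly maximizes $\log\det(I+uT_\Theta)$. The idea comes from the Kiefer–Wolfowitz theorem in optimal design [11].

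**Theorem 4.** *Suppose that (1) holds and that $S_n(\Theta,\alpha)\le e^{n\varepsilon_n^2}$ for every finitely supported prior. Then there is a finitely supported prior $\Pi_n$, depending on the experiment only through $\rho_n$, such that*
$$\sup_{\theta_0\in\Theta}P_{\theta_0}^{(n)}\Pi_n\Big(d_n(\theta,\theta_0)>\frac{3\varepsilon_n}{1-\alpha}\,\Big|\,X^{(n)}\Big)\le5e^{-n\varepsilon_n^2}.$$

## 4. Applications

We give three applications. The first is parametric. The other two concern the ellipsoid
$$E_\gamma=\Big\{\theta\in\ell^2:\sum_{i\ge1}i^{2\gamma}\theta_i^2\le1\Big\},\qquad\gamma>0,$$
which corresponds to the smoothness condition in Section 4.2 of [18].

*4.1. A Bernstein–von Mises theorem.* Let $\Theta\subset\mathbb R^k$ be open and let $\varphi_n\to0$ be invertible matrices. Put $P_{n,h}=P^{(n)}_{\theta_0+\varphi_nh}$ for $h\in U_n=\varphi_n^{-1}(\Theta-\theta_0)$.

The method of Ibragimov and Has'minskii [10], see also [5], uses conditions of the types (b) and (c) below, together with convergence in law of the likelihood process. Theorem 3 turns this last requirement into a condition on Hellinger distances as well.

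**Theorem 5.** *Suppose that the prior has a bounded density $\pi$, continuous and positive at $\theta_0$. Suppose that for some $c,C>0$,*

(a) *$\rho_n(g,h)\to e^{-|g-h|^2/8}$ for all $g,h\in\mathbb R^k$;*

(b) *$\rho_n(0,h)\le Ce^{-c|h|^c}$ for $h\in U_n$;*

(c) *$H(p_{n,g},p_{n,h})\le C(1+|g|+|h|)^C|g-h|^c$ for $g,h\in U_n$.*

*Then (3) holds with $J=I$. The total variation distance between the posterior law of $\varphi_n^{-1}(\theta-\theta_0)$ and $N(\Delta_n,I)$ tends to zero in probability.*

*Proof.* Theorem 3 gives (3). Put $Y_n(h)=R_{n,h}\pi(\theta_0+\varphi_nh)/\pi(\theta_0)$ on $U_n$ and $Y_n=0$ elsewhere. Put $G_n(h)=\exp(h^T\Delta_n-|h|^2/2)$. Since $\int G_n\ge(2\pi)^{k/2}$, it is enough to show that $\int|Y_n-G_n|\to0$ in probability.

For fixed $h$ the variables $R_{n,h}$ are uniformly integrable, as shown in the proof of Theorem 3. Hence for every $M$,
$$P_{n,0}|Y_n(h)-G_n(h)|1_{\{|\Delta_n|\le M\}}\to0 .$$
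These expectations are uniformly bounded for $|h|\le L$. Dominated convergence and tightness of $\Delta_n$ settle the integral over $|h|\le L$. Tightness also makes $\int_{|h|>L}G_n$ small in probability for large $L$, uniformly in $n$.

For the tail of $Y_n$, split $A_l=U_n\cap\{l\le|h|<l+1\}$ into $O(l^{k(K+1)})$ cells of diameter at most $l^{-K}$, and choose a point $h_i$ in each. We have $P_{n,0}|R_{n,h}-R_{n,h_i}|\le2H(p_{n,h},p_{n,h_i})$. Also $1\wedge(\sum x_i+y)\le\sum\sqrt{x_i}+y$ for nonnegative numbers. So (b) and (c) give
$$P_{n,0}\Big(1\wedge\int_{A_l}R_{n,h}\,dh\Big)\lesssim l^{k(K+1)}e^{-cl^c}+l^{k+C-cK}.$$
For large $K$ this is summable in $l$. As $\pi$ is bounded, the proof is complete. ∎

*4.2. Models with the distances of the infinite-dimensional normal model.* Suppose that $\Theta\subset E_\gamma$ and
$$\rho_n(\theta,\theta')=e^{-n\|\theta-\theta'\|^2/8}.\tag{4}$$
The white noise model satisfies (4). So do independent Poisson variables with means $n(\theta_i+2i^{-\gamma})^2/4$. We show that one sequence of priors is optimal for all such models.

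**Theorem 6.** *Let $\varepsilon_n=n^{-\gamma/(2\gamma+1)}$. There are $r=r(\gamma)$ and priors $\Pi_n$ on $\Theta$ such that, in every experiment satisfying (4),*
$$\sup_{\theta_0\in\Theta}P_{\theta_0}^{(n)}\Pi_n\big(\|\theta-\theta_0\|>r\varepsilon_n\mid X^{(n)}\big)\le5e^{-n\varepsilon_n^2}.$$
*In particular the posterior converges almost surely at the rate $\varepsilon_n$. If $\Theta=E_\gamma$, the minimax squared risk of every such experiment has exact order $\varepsilon_n^2$.*

*Proof.* Let $m$ range over the finitely supported sequences of nonnegative integers. With $z=\sqrt n\,\theta/2$, define
$$v_m(\theta)=e^{-\|z\|^2/2}\prod_i\frac{z_i^{m_i}}{\sqrt{m_i!}} .$$
Then $\sum_mv_m(\theta)v_m(\theta')=\rho_n(\theta,\theta')$. So for any finitely supported prior $\Pi$, the $\lambda_j$ are the nonzero eigenvalues of $\int v(\theta)\otimes v(\theta)\,\Pi(d\theta)$. This operator has diagonal entries $s_m=\int v_m^2\,d\Pi$. By Jensen's inequality, the diagonal entries of its $\alpha$-th power are at most $s_m^\alpha$. Hence $S_n(\Theta,\alpha)\le\sum_ms_m^\alpha$.

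Take $\alpha=1/(1+\gamma)$ and $k=n\varepsilon_n^2=n^{1/(2\gamma+1)}$. Put $w_i=1+(i/k)^{2\gamma}$ and $W_m=\prod_iw_i^{m_i}$. Hölder's inequality gives
$$\sum_ms_m^\alpha\le\Big(\sum_ms_mW_m\Big)^\alpha\Big(\sum_mW_m^{-1/\gamma}\Big)^{1-\alpha}.$$
Since $\Theta\subset E_\gamma$,
$$\sum_ms_mW_m=\int\exp\Big(\sum_iz_i^2(w_i-1)\Big)d\Pi\le e^{nk^{-2\gamma}/4}=e^{k/4}.$$
Moreover
$$\log\sum_mW_m^{-1/\gamma}=-\sum_i\log(1-w_i^{-1/\gamma})\le k\int_0^\infty-\log\big(1-(1+x^{2\gamma})^{-1/\gamma}\big)\,dx,$$
because the integrand decreases. The integrand has a logarithmic singularity at $0$ and is $O(x^{-2})$ at infinity, so the integral is finite.

Thus $S_n(\Theta,\alpha)\le e^{Cn\varepsilon_n^2}$ for some $C=C(\gamma)\ge1$. Theorem 4, applied with $d_n=\|\cdot\|/2$ and $\sqrt C\varepsilon_n$, gives the posterior bound. It is summable in $n$, which gives almost sure convergence. As $E_\gamma$ is bounded, the posterior mean has squared risk $O(\varepsilon_n^2)$.

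For the lower bound, $E_\gamma$ contains the cube $\{0,n^{-1/2}\}^{\lfloor k\rfloor}$. Adjacent vertices have affinity $e^{-1/8}$, so their total variation distance is at most $\kappa=(1-e^{-1/4})^{1/2}<1$. By Assouad's lemma [17], any estimator of the vertex has maximal expected Hamming error at least $\lfloor k\rfloor(1-\kappa)/2$. The minimax squared risk is therefore $\gtrsim k/n=\varepsilon_n^2$. ∎

*4.3. Models with nearly normal distances.* Fix $\eta>0$, take $\Theta=E_\gamma$, and weaken (4) to
$$n\|\theta-\theta'\|^2\le-8\log\rho_n(\theta,\theta')\le(1+\eta)\,n\|\theta-\theta'\|^2.\tag{5}$$
However small $\eta$ is, the exponent of the rate changes.

**Theorem 7.** *Let $0<\tau<1/2$ and $\bar\varepsilon_n=1\wedge n^{-(2\gamma-1)/(4\gamma)}$. There are $r,c>0$, depending only on $\gamma,\eta,\tau$, with the following properties for all large $n$.*

(a) *There is a prior $\Pi_n$ such that, in every experiment satisfying (5),*
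$$\sup_{\theta_0}P_{\theta_0}^{(n)}\Pi_n(\|\theta-\theta_0\|>r\bar\varepsilon_n\mid X^{(n)})\le\tau .$$

(b) *There is an experiment satisfying (5) in which every estimator has*
$$\sup_\theta P_\theta^{(n)}(\|\hat\theta-\theta\|\ge c\bar\varepsilon_n)\ge\tau .$$

In particular, for $\gamma\le1/2$ condition (5) does not guarantee a uniformly consistent estimator.

*Proof.* (a) For $\gamma\le1/2$ take $r=2$, the diameter of $E_\gamma$. Otherwise let $\Pi_n$ be uniform on a minimal $s$-net of $E_\gamma$, where $s=\tau/\sqrt{(1+\eta)n}$. By the classical entropy bound for ellipsoids, its size $M$ satisfies $\log M\lesssim s^{-1/\gamma}$.

Let $\theta_1$ be a net point within $s$ of $\theta_0$. By (5), the total variation distance between their laws is at most $(1-\rho_n(\theta_0,\theta_1)^2)^{1/2}\le\tau/2$. For every net point $\theta$,
$$P_{\theta_1}\Pi_n(\{\theta\}\mid X)\le P_{\theta_1}(1\wedge p_\theta/p_{\theta_1})\le\rho_n(\theta,\theta_1).$$
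Therefore
$$P_{\theta_0}\Pi_n(\|\theta-\theta_0\|>s+t\mid X)\le\tau/2+Me^{-nt^2/8}.$$
Choose $t$ so that the last term equals $\tau/2$. Then $s+t\lesssim\bar\varepsilon_n$.

(b) We use the parameter $h=\sqrt n\,\theta$ and write $G_h=\bigotimes_iN(h_i,1)$. Define $\omega_0\in(0,\pi/2)$ by $\sin^2\omega_0=2\tau$, and put
$$R=\frac{\omega_0\sqrt{8/\eta}}{\cos\omega_0},\qquad k=\Big\lfloor\Big(\frac n{32R^2}\Big)^{1/(2\gamma)}\Big\rfloor-1,\qquad L=\frac12\sqrt{n\wedge k}.$$
Take $n$ so large that $L\ge6R$.

Let $b_1,\dots,b_N$ be a maximal $2R$-separated set in the ball of radius $4R$ in the span of the coordinate vectors $e_2,\dots,e_{k+1}$. A comparison of volumes gives $N\ge2^k$. Put $c_0=0$ and $c_j=Le_1+b_j$. These points lie in $\sqrt nE_\gamma$, since $L^2+16R^2(k+1)^{2\gamma}\le n$. The open balls $B_j$ of radius $R$ around them are disjoint.

Set $\omega(h)=\omega_0(1-\|h-c_j\|/R)$ on $B_j$, and $\omega=0$ outside the balls. Let $Q_j=\delta_j$ for $j\ge1$, and let $Q_0$ be uniform on $\{1,\dots,N\}$. On $\{*,1,\dots,N\}\times\mathbb R^\infty$ define
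$$P_h=\cos^2\omega(h)\;\delta_*\otimes G_h+\sin^2\omega(h)\;Q_j\otimes G_{h-c_j}\qquad(h\in B_j),$$
and $P_h=\delta_*\otimes G_h$ outside the balls. This family is dominated by the product of counting measure and $G_0$.

We verify (5). Put $d=\|g-h\|$, $\kappa=\rho(g,h)e^{d^2/8}$ and $x=\omega_0(1\wedge d/R)$. If $g$ and $h$ lie in the same ball, then $\kappa=\cos(\omega(g)-\omega(h))$ and $|\omega(g)-\omega(h)|\le x$.

Otherwise $\omega(g),\omega(h)\le x$, because $g\in B_j$ and $h\notin B_j$ imply $R-\|g-c_j\|\le d$. In this case
$$\kappa=\cos\omega(g)\cos\omega(h)+\zeta\sin\omega(g)\sin\omega(h).$$
Here $\zeta=0$ unless one point is in $B_0$ and the other in some $B_j$ with $j\ge1$. For such a pair $d\le L+6R\le\sqrt k$, so $0\le\zeta\le N^{-1/2}e^{k/8}\le1$.

In all cases $\cos^2x\le\kappa\le1$. Since $(-\log\cos)''\le1/\cos^2\omega_0$ on $[0,\omega_0]$,
$$0\le-8\log\kappa\le\frac{8x^2}{\cos^2\omega_0}\le\eta d^2,$$
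which is (5).

Both $P_0$ and $N^{-1}\sum_{j\ge1}P_{c_j}$ are bounded below by the measure $2\tau\,Q_0\otimes G_0$. So for any estimator $\hat h$,
$$P_0(\|\hat h\|\ge L/2)+\frac1N\sum_{j\ge1}P_{c_j}(\|\hat h\|<L/2)\ge2\tau .$$
As $\|c_j\|\ge L$ for $j\ge1$, at one of the points $c_0,\dots,c_N$ the error is at least $L/2$ with probability at least $\tau$. Finally $L/\sqrt n\gtrsim\bar\varepsilon_n$. ∎

This example also shows why Proposition 2 cannot use the Hausdorff constant. Take $\theta_0=0$, the uniform prior on the points $c_j/\sqrt n$ with $j\ge1$, and $\varepsilon=L/(4\sqrt n)$. The metric $d_n=\|\cdot\|/2$ satisfies (1), and the support of the prior lies at $d_n$-distance more than $\varepsilon$ from $\theta_0$. The support has diameter $O(n^{-1/2})=o(\varepsilon)$, so its Hausdorff constant at any fixed multiple of $\varepsilon$ is eventually $1$. Yet $\int R_\theta\,d\Pi_n=1$ with probability at least $2\tau$, while $n\varepsilon^2\to\infty$.

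Thus convexity of the metric in the parameter is not enough for Proposition 2 of [18]. The proof given there applies convexity to mixtures of joint densities.

## 5. Appendix

The proof of Theorem 1 rests on the following identity.

**Lemma 1.** *Under Assumption 1, for all $g,h\in D$,*
$$\sqrt{p_gp_h}=\rho(g,h)\,p_{(g+h)/2}\quad\text{almost everywhere.}$$

*Proof.* If $\|g-h\|=0$, the three laws coincide. Otherwise put $c=\|g-h\|/4$ and
$$f_{ct}=\sqrt{p_{(g+h)/2+t(g-h)/2}},\qquad t\in\mathbb Q,$$
with densities relative to a measure $\mu$ that dominates this countable family. By (2), $\langle f_x,f_{x'}\rangle=e^{-(x-x')^2/2}$ for $x,x'\in c\mathbb Q$.

We first extend $f$ to complex arguments. The function
$$v(z)=e^{-z^2/2}\big(z^m/\sqrt{m!}\big)_{m\ge0}$$
is entire with values in $\ell^2$. The vectors $v(x)$, $x\in c\mathbb Q$, have the same inner products as the $f_x$. Their span is dense, since a vector orthogonal to all of them defines an entire function that vanishes on $c\mathbb Q$. Hence $v(x)\mapsto f_x$ extends to a complex linear isometry $U:\ell^2\to L^2(\mu)$. Put $f_z=Uv(z)$. Then $f_z$ is entire in $z=x+iy$, and $\|f_z\|_2=e^{y^2}$.

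For a measurable set $E$, consider the even entire function
$$F(z)=e^{2z^2}\int_Ef_zf_{-z}\,d\mu .$$
The Cauchy–Schwarz inequality gives
$$|F(z)|\le e^{2x^2-2y^2}e^{2y^2}=e^{2x^2}.\tag{6}$$
For $x\in c\mathbb Q$ the integrand is nonnegative, so
$$0\le F(x)\le e^{2x^2}\langle f_x,f_{-x}\rangle=1.\tag{7}$$
By continuity (7) holds on $\mathbb R$.

We now use the Phragmén–Lindelöf argument behind Hardy's theorem [8]. For $\delta>0$, the function $F(z)e^{i\delta z^2}$ has modulus $|F(z)|e^{-2\delta xy}$. By (6) and (7), this is at most $1$ on both edges of the sector $0\le\delta y\le x$. The sector has opening less than $\pi/2$ and the function has order at most $2$. So the bound holds throughout the sector.

Letting $\delta\downarrow0$ gives $|F|\le1$ in the first quadrant. Since $F$ is even and real on $\mathbb R$, it is bounded on $\mathbb C$, and hence constant. Thus $F(c)=F(0)$ for every $E$. This means $f_cf_{-c}=e^{-2c^2}f_0^2$, which is the claim. ∎

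*Proof of Theorem 1.* Given $a,g\in D$, apply Lemma 1 with $h=2a-g$. It shows that $p_a=0$ almost everywhere on $\{p_g=0\}$. So all the measures are equivalent.

Put $Z(h)=\log(dP_h/dP_0)+\frac12\|h\|^2$. Taking logarithms in Lemma 1 gives, almost surely,
$$Z(g)+Z(h)-2Z\Big(\frac{g+h}2\Big)=\frac{\|g\|^2+\|h\|^2}2-\frac{\|g+h\|^2+\|g-h\|^2}4 .\tag{8}$$
The right side vanishes when $g$ and $h$ are multiples of one vector. Thus $t\mapsto Z(th)$ preserves midpoints on $\mathbb Q$ and vanishes at $0$. It follows that $Z(th)=tZ(h)$ for rational $t$.

Since $P_{th}$ has mass one,
$$P_0e^{tZ(h)}=e^{t^2\|h\|^2/2},\qquad t\in\mathbb Q .$$
The moment generating function is therefore finite and continuous on $\mathbb R$, and $Z(h)\sim N(0,\|h\|^2)$.

Taking expectations in (8) now shows that its right side always vanishes. This is the parallelogram law, and it also makes $Z$ linear over $\mathbb Q$. Every rational linear combination of values of $Z$ is thus centered normal. By passage to the limit, so is every real one. Polarization gives the covariance. ∎

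*Proof of Proposition 1.* The case $\Theta=\mathbb R^k$ is Theorem 1. Any other convex set lies in a half-space, which after a rigid motion we take to be $\{\theta_1\ge1\}$. Let $X_1$ be Poisson with mean $\theta_1^2/4$ and let $X_i\sim N(\theta_i,1)$ for $i\ge2$, all independent.

Poisson laws with means $a$ and $b$ have affinity $\exp(-(\sqrt a-\sqrt b)^2/2)$, so (2) holds. For two parameters that differ only in the first coordinate, the log likelihood ratio is discrete and nonconstant. Hence the experiment is not Gaussian. ∎

*Proof of Theorem 3.* Assume (i). Fix finitely many vectors, not all zero, and enumerate their rational span $D$ as $h_1=0,h_2,\dots$. Where $P_{n,h_j}$ is undefined, set it equal to $P_{n,0}$. Put
$$\nu_n=\sum_j2^{-j}P_{n,h_j},\qquad\xi^{(n)}=(dP_{n,h_j}/d\nu_n)_{j\ge1}.$$
Then $\xi^{(n)}$ takes values in the compact metrizable space $\prod_j[0,2^j]$. Every subsequence has a further subsequence along which the law of $\xi^{(n)}$ under $\nu_n$ converges weakly to some $\nu$.

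The coordinates $\xi_j$ and the functions $\sqrt{\xi_i\xi_j}$ are bounded and continuous. So the measures $dP_{h_j}=\xi_j\,d\nu$ are probabilities satisfying Assumption 1. For the same reason, the law of $\xi^{(n)}$ under $P_{n,0}$ converges to $P_0$.

By Theorem 1 all coordinates are positive $P_0$-almost surely, and the process $\log(\xi_j/\xi_1)+\frac12\|h_j\|^2$ has the Gaussian law described in (ii). The continuous mapping theorem gives convergence along the subsequence. The limit does not depend on the subsequence, so (ii) follows.

Assume (ii). The variables $R_{n,h}\ge0$ have means at most one and converge in law to a variable of mean one. Their means therefore tend to one. It follows that they are uniformly integrable and that $P_{n,h}(p_{n,0}=0)\to0$. With $Z$ the limit process,
$$\rho_n(g,h)=P_{n,0}\sqrt{R_{n,g}R_{n,h}}+o(1)\to\mathrm E\exp\Big(\frac{Z(g)+Z(h)}2-\frac{\|g\|^2+\|h\|^2}4\Big)=e^{-\|g-h\|^2/8}.$$

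Finally let $V=\mathbb R^k$. Clearly (3) implies (ii). Given (ii), put $\Delta_{n,i}=\log R_{n,e_i}+\frac12J_{ii}$. Then $\Delta_n$ tends in law to $N(0,J)$. The remainder in (3) tends in law to $Z(h)-\sum_ih_iZ(e_i)$, which has mean and variance zero. ∎

For the remaining proofs, fix $B$ and define $A:L^2(B,\Pi)\to L^2(\mu)$ and the function $m_B$ by
$$Aa=\int_Ba(\theta)\sqrt{p_\theta}\,\Pi(d\theta),\qquad m_B=\int_Bp_\theta\,\Pi(d\theta).$$
The operator $A$ is Hilbert–Schmidt and $A^*A=T_B$. So $\sigma_B=AA^*$ has the same nonzero eigenvalues $\lambda_j$ as $T_B$.

The next lemma is a case of Petz's monotonicity of quasi-entropies [15]. Its consequence (9) is a Rényi form of Holevo's bound [9]; compare [3]. We give direct proofs.

**Lemma 2.** *For every probability density $q$ and $u>0$, with $0/0=0$,*
$$\int\frac{q^2}{q+um_B}\,d\mu\le\big\langle\sqrt q,(I+u\sigma_B)^{-1}\sqrt q\big\rangle .$$

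*Proof.* Put $f=(I+u\sigma_B)^{-1}\sqrt q$ and $a=A^*f$. Then $\sqrt q=f+uAa$, and $|Aa|\le\|a\|\sqrt{m_B}$ pointwise. By the Cauchy–Schwarz inequality,
$$q^2\le\big(|f|\sqrt q+u\|a\|\sqrt{qm_B}\big)^2\le\big(f^2+u\|a\|^2q\big)(q+um_B).$$
Divide by $q+um_B$ and integrate. The resulting bound is $\|f\|^2+u\|A^*f\|^2=\langle f,\sqrt q\rangle$. ∎

*Proof of Proposition 2.* Apply Lemma 2 to $q=p_\theta$ and integrate over $B$. The singular value expansion of the kernel $\sqrt{p_\theta(x)}$ gives
$$\int_B\int\frac{p_\theta^2}{p_\theta+um_B}\,d\mu\,\Pi(d\theta)\le\sum_j\frac{\lambda_j}{1+u\lambda_j}.$$
Multiply by $u^{-\alpha}$ and integrate over $u>0$, using
$$\int_0^\infty\frac{u^{-\alpha}}{1+ut}\,du=\frac{\pi}{\sin\pi\alpha}\,t^{\alpha-1}.$$
Let $w=m_B^{\alpha-1}\int_Bp_\theta^{2-\alpha}\,\Pi(d\theta)$ on $\{m_B>0\}$, and $w=0$ elsewhere. We obtain
$$\int w\,d\mu\le S(B,\alpha).\tag{9}$$

Put $\ell=\int_B\sqrt{p_\theta}\,\Pi(d\theta)$. The definition of $\beta$ gives $(2-\alpha)(2\beta-1)=\beta$ and $(1-\alpha)(2\beta-1)=1-\beta$. Hölder's inequality in $\theta$ yields
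$$m_B\le\ell^{2-2\beta}\Big(\int_Bp_\theta^{2-\alpha}\,\Pi(d\theta)\Big)^{2\beta-1}=\ell^{2-2\beta}w^{2\beta-1}m_B^{1-\beta}.$$
Thus $m_B^\beta\le\ell^{2-2\beta}w^{2\beta-1}$. Hölder's inequality on the sample space now gives
$$\int p_{\theta_0}^{1-\beta}m_B^\beta\,d\mu\le\Big(\int\sqrt{p_{\theta_0}}\,\ell\,d\mu\Big)^{2-2\beta}\Big(\int w\,d\mu\Big)^{2\beta-1}.$$
By Fubini's theorem and (9), this is the assertion. ∎

*Proof of Theorem 2.* The identity $(I+uAA^*)^{-1}=I-uA(I+uA^*A)^{-1}A^*$ shows that
$$\Lambda(\theta_0,u)=\big\langle\sqrt{p_{\theta_0}},(I+u\sigma_\Theta)^{-1}\sqrt{p_{\theta_0}}\big\rangle.\tag{10}$$
So Lemma 2 gives
$$P_{\theta_0}(um_\Theta\le p_{\theta_0})\le2\int\frac{p_{\theta_0}^2}{p_{\theta_0}+um_\Theta}\,d\mu\le2\Lambda(\theta_0,u).$$
Outside this event, the posterior mass of $B=\{d_n(\theta,\theta_0)>\varepsilon\}$ is at most
$$1\wedge u\int_BR_\theta\,d\Pi\le\Big(u\int_BR_\theta\,d\Pi\Big)^\beta .$$
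By (1), $\rho_n(\theta,\theta_0)\le e^{-n\varepsilon^2/2}$ on $B$. Proposition 2 finishes the proof. ∎

*Proof of Theorem 4.* Put $\delta=e^{-n\varepsilon_n^2}$, $u=\delta^{-2/(1-\alpha)}$ and $t=\delta/(2u^2)$. For finitely supported priors let
$$\Psi(\Pi)=\sum_j\log(1+u\lambda_j).$$
This functional is determined by $\rho_n$ and is at most $u$. Choose $\Pi_n$ within $u^2t^2$ of its supremum, and let $\sigma$ be the corresponding operator $\sigma_\Theta$.

Fix $\theta_0$ and let $Q$ be the orthogonal projection onto $\sqrt{p_{\theta_0}}$. For $0\le s\le1$, mixing $\Pi_n$ with weight $s$ at $\theta_0$ gives the value
$$\psi(s)=\log\det M_s,\qquad M_s=I+u\big((1-s)\sigma+sQ\big),$$
of $\Psi$. The determinant is taken on a finite-dimensional space containing the ranges of $\sigma$ and $Q$. Since $M_s\ge I$ and $\|Q-\sigma\|_{HS}^2\le2$,
$$\psi''(s)=-u^2\big\|M_s^{-1/2}(Q-\sigma)M_s^{-1/2}\big\|_{HS}^2\ge-2u^2 .$$
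Hence $u^2t^2\ge\psi(t)-\psi(0)\ge t\psi'(0)-u^2t^2$, that is, $\psi'(0)\le\delta$.

On the other hand, (10) gives
$$\psi'(0)=u\Big(\Lambda(\theta_0,u)-\sum_j\frac{\lambda_j}{1+u\lambda_j}\Big).$$
Using $1+u\lambda\ge(u\lambda)^{1-\alpha}$ and $u\ge1$, we conclude that
$$\Lambda(\theta_0,u)\le u^{\alpha-1}S(\Theta,\alpha)+\delta\le2\delta .$$

Apply Theorem 2 with $\varepsilon=3\varepsilon_n/(1-\alpha)$. Its first term is at most $4\delta$. The logarithm of its second term, divided by $n\varepsilon_n^2$, is at most
$$\frac{2\beta}{1-\alpha}+2\beta-1-\frac{9(1-\beta)}{(1-\alpha)^2}=-1+(1-\beta)\frac{2(2-\alpha)^2-9}{(1-\alpha)^2}\le-1,$$
where we used $\beta/(1-\beta)=(2-\alpha)/(1-\alpha)$. The sum of the two terms is at most $5\delta$. ∎
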